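# Sharp complexity bounds for weakly sharp monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the results of Iusem, Jofré and Thompson on weakly sharp monotone stochastic variational inequalities can be improved when the noise has only a finite variance. Let $\rho$ be the sharpness modulus, and let $M$ bound the mean operator on the solution set.

We first consider their method with approximate projections. We assume linearly regular constraints and i.i.d. samples of an operator that is Lipschitz in mean square, with variance at most $\sigma^2$ at solutions. For $\sigma,M\ge2\rho$ and $\varepsilon\to0$, the best deterministic stepsizes need, in the worst case,
$$(1+o(1))\,\frac{\sigma^2}{4\rho^2}\,\frac{\ln^2(1/\varepsilon)}{\ln(1/p)}$$
iterations to bring the last iterate within $\varepsilon$ of the solution set with probability $p$. The leading term does not depend on the quality of the approximate projections.

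We then consider arbitrary methods that use a fresh sample at each call, on a known feasible set of diameter $R$. We assume that the mean operator is $L$-Lipschitz and that the samples have second moment at most $B^2$. When $M\le B$ and both $M/\rho$ and $LR/\rho$ exceed an absolute constant, the dimension-free number of samples needed to find an exact solution with probability $2/3$ is of order
$$\frac{B^2M^2}{\rho^4}\ln\Big(1+\frac{\rho^2}{M^2}\ln\frac{LR}{\rho}\Big).$$

**Key words:** Stochastic variational inequalities, weak sharpness, approximate projections, lower bounds

**Mathematics Subject Classification:** 90C15, 90C33, 90C60.

## 1 Introduction

Let $X\subset\mathbb R^n$ be closed and convex, and let $T(x)=\mathbb E[F(v,x)]$ be the mean of a random operator. The stochastic variational inequality asks for $x^*\in X$ with
$$\langle T(x^*),x-x^*\rangle\ge0\qquad\forall x\in X,\tag{1}$$
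when only sampled values of $F$ are available. We denote its solution set by $X^*$. The problem is *weakly sharp* with modulus $\rho>0$ if
$$\langle T(z),x-z\rangle\ge\rho\,\mathrm d(x,X^*)\qquad\forall z\in X^*,\ x\in X.\tag{2}$$

### 1.1 Approximate projections under weak sharpness

For $X=\bigcap_iX_i$, Iusem, Jofré and Thompson [8] studied a method that projects onto one randomly chosen $X_i$ per iteration. For monotone $T$ satisfying (2), they proved almost sure convergence to $X^*$ and two quantitative results.

The first is a polynomial rate for the distance to $X^*$ ([8], Theorem 5(a)). In the later version [9] this is $O(1/\sqrt k)$ in the mean, up to logarithms. The second ([8], Theorem 5(b)) builds on Marcotte and Zhu [12]. It bounds, polynomially in $LR/\rho$, the time needed to reach a point $x$ for which
$$\operatorname{argmin}_{y\in X}\langle T(x),y\rangle\subset X^*.\tag{3}$$

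We ask how fast this method can be with the best stepsizes, and how soon any method can reach (3).

### 1.2 Other stochastic approximation methods

Kannan and Shanbhag [10] obtained a mean squared error $O(1/k)$ under (2) for an extragradient method.

Faster rates are known for sharp minimization with exact projections. They rely on geometrically decreasing stepsizes, which go back to Shor and to Goffin [7]. Xu, Lin and Yang [14] proved linear convergence for bounded samples, and Law, Walton and Yang [11] did so for sub-exponential noise. When only the second moment is bounded by $B^2$, Davis, Drusvyatskiy and Charisopoulos [5] obtained two bounds at fixed confidence:

a) $O((B/\rho)^2\ln^3(1/\varepsilon))$ samples for a predetermined restart schedule;

b) $O((B/\rho)^2\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ samples for a method that compares several runs.

Almost sure finite termination at sharp minima appears in [15].

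### 1.3 Our results

For the method of [8] with i.i.d. samples, we prove that the distance to $X^*$ can be kept below $Ce^{-\tau\sqrt k}$ for all $k$, with probability $p$, whenever
$$\tau<2(\rho/\sigma)\sqrt{\ln(1/p)}.$$
For $\sigma,M\ge2\rho$, no deterministic stepsizes achieve a larger constant, even with exact projections and a known horizon. If only conditional moment bounds are imposed on the samples, as in [8], the factor $2$ becomes $1$ for the last iterate with known horizon (Theorems 1 and 2). Our stepsizes depend on $p$ and on the constants of the problem. They are summable, so the speed is obtained by giving up almost sure convergence.

For arbitrary methods we assume a known compact feasible set and a uniform second moment bound $B^2$. For a target distance $\varepsilon\ge0$, put
$$\kappa=\min\Big\{\frac{LR}{\rho},\frac R\varepsilon\Big\},\qquad
\mathcal N=\frac{B^2M^2}{\rho^4}\ln\Big(1+\frac{\rho^2}{M^2}\ln\kappa\Big).\tag{4}$$
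When $M\le B$ and both $M/\rho$ and $\kappa$ exceed an absolute constant, the dimension-free sample complexity is $\Theta(\mathcal N)$ (Theorems 3 and 4). The lower bound also applies to reaching (3). Thus $(B/\rho)^2\ln\kappa$ is the right order as long as $\ln\kappa\le(M/\rho)^2$, and the growth in $\kappa$ is doubly logarithmic afterwards. The upper bound uses exact optimization over $X$, and its absolute constants are large.

We borrow several ideas.

- Section 2 uses the one-step inequality of [8] and the classical observation that heavy-tailed random walks escape by a single large jump.
- Section 3 uses the perceptron argument [13], applied to an unknown objective vector as in [2], and the backtracking technique of [6].
- Bisection over scales, and its use in lower bounds, appear in the work of Carmon and Hinder [3, 4].
- Hiding the next link of a chain behind a Bernoulli variable comes from [1].

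Section 2 treats the method of [8], and Section 3 treats arbitrary methods. Each section lists its own sampling assumptions.

### 1.4 Preliminaries and notation

The following holds throughout.

**Assumption 1.** *$T$ is continuous and monotone on $\mathbb R^n$, $X^*\neq\emptyset$, (2) holds, and $\|T\|\le M$ on $X^*$.*

Then $X^*$ is closed and convex. We write $\mathrm d^*(x)=\mathrm d(x,X^*)$. The projection $\Pi_Y$ onto a closed convex set $Y$ satisfies
$$\|\Pi_Y(x)-y\|^2\le\|x-y\|^2-\mathrm d(x,Y)^2\qquad\forall y\in Y.\tag{5}$$
Dividing $F$ by $\rho$, **we take $\rho=1$ in all lemmas, constructions and proofs.**

## 2 The projection method with approximate projections

### 2.1 Statement of the algorithm

Let $X=\bigcap_iX_i$, with each $X_i$ closed and convex.

**Algorithm 1** ([8]). *Given $x^0$, deterministic stepsizes $\alpha_k\ge0$, samples $v^k$ and random controls $\omega_k$, set*
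$$x^{k+1}=\Pi_{X_{\omega_k}}\big(x^k-\alpha_kF(v^k,x^k)\big).$$

### 2.2 Discussion of the assumptions

Let $\mathbb E_k$ denote expectation given the history before $(v^k,\omega_k)$ is drawn. Put $w(v,x)=F(v,x)-T(x)$.

**Assumption 2.** *We have $\mathrm d^*(x^0)\le R$. For all $x,y\in\mathbb R^n$ and $z\in X^*$,*
$$\mathbb E_kw(v^k,x)=0,\quad \mathbb E_k\|F(v^k,x)-F(v^k,y)\|^2\le L^2\|x-y\|^2,\quad\mathbb E_k\|w(v^k,z)\|^2\le\sigma^2.$$

**Assumption 3.** *For some $A\in(0,1]$ and all $x$, $\ \mathbb E_k\,\mathrm d(x,X_{\omega_k})^2\ge A\,\mathrm d(x,X)^2$.*

**Assumption 4.** *Each $v^k$ has the law of $v$ and is independent of the history.*

Assumptions 1–3 follow from the hypotheses of [8], Section 2; Assumption 3 is Lemma 3 there. They imply that $T$ is $L$-Lipschitz and that
$$\mathbb E_k\|w(v^k,x)\|^2\le(\sigma+L\,\mathrm d^*(x))^2.$$
We give results both with and without Assumption 4.

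### 2.3 Preliminary results

Fix $\gamma\in(0,1)$ and an integer $\nu\ge3$, and let $g(u)=\min\{1,u^{2\nu}\}$. Given small numbers $b_k>0$, define the stepsizes by
$$S_0=2R,\qquad\alpha_k=b_kS_k,\qquad S_{k+1}=\big(1-(1-\gamma)b_k\big)S_k.\tag{6}$$
Put
$$z^k=\Pi_{X^*}(x^k),\qquad u_k=\frac{\|x^k-z^k\|}{S_k},\qquad u_k'=\frac{\|x^{k+1}-z^k\|}{S_{k+1}}.$$
Note that $u_{k+1}\le u_k'$. Let $\mathcal E_k$ be the event that $u_j'<1$ for all $j<k$. On $\mathcal E_k$,
$$\mathrm d^*(x^j)<S_j\quad(j\le k),\qquad\|x^{j+1}-x^j\|\le2S_j\quad(j<k).\tag{7}$$
In this subsection, constants depend only on $\gamma,\nu,\sigma,M,L,R,A$.

**Lemma 1.** *There are $\bar b,C>0$ such that, if $b_k\le\bar b$ and*
$$h_k=\mathbb E_k\,g\big((1+\gamma)b_k\|w(v^k,x^k)\|\big)+Cb_k^3,$$
*then on $\mathcal E_k$*
$$\mathbb E_k[1-g(u_k')]\ge(1-h_k)(1-g(u_k)),\qquad h_k\le(1+\gamma)^2b_k^2(\sigma+LS_k)^2+Cb_k^3.\tag{8}$$

*Proof.* The second inequality follows from $g(u)\le u^2$. For the first, we drop the index $k$ and take $b$ small. Let $\bar u=\max\{u,\sqrt b\}$. Since $\|T(x)\|\le M+2LR$, we have $b\|T(x)\|\le\bar u$, and (5) gives
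$$u'\le(2\bar u+b\|w\|)/(1-b).$$
Let $E$ be the event $b\|w\|\le4\bar u/\gamma$. Outside $E$ we have $u'\le(1+\gamma)b\|w\|$. We claim that
$$\mathbb E_k[g(u')1_E]\le(1-\gamma b)g(u)+Cb^3.\tag{9}$$
Given (9), we obtain $\mathbb E_kg(u')\le(1-\gamma b)g(u)+h$. This proves the lemma, because $h\le\gamma b$ for small $b$.

If $u\le\sqrt b$, then $u'=O(\sqrt b)$ on $E$, and (9) holds because $\nu\ge3$.

Suppose now that $u>\sqrt b$. Put
$$d=\|x-z\|,\quad e=\frac{x-z}d,\quad a=\frac bu\in[b,\sqrt b],\quad D=\frac{\mathrm d(x,X_\omega)^2}{d^2}\in[0,1].$$
We use (5) and the inequality $\mathrm d(x-\alpha F,X_\omega)^2\ge\frac12\mathrm d(x,X_\omega)^2-\alpha^2\|F\|^2$. For every $\theta\in(0,\frac12]$ they give
$$Y:=\frac{\|x^{k+1}-z\|^2}{d^2}\le1+\Delta-\theta D,\qquad\Delta=-2a\langle F,e\rangle+2a^2\|F\|^2.$$
On $E$ we have $a\|F\|\le1+4/\gamma$. Taylor's formula therefore yields, on $E$,
$$Y^\nu\le1+\nu(\Delta-\theta D)+C_1(\Delta^2+\theta^2D),$$
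with $C_1$ independent of $\theta$. Take $\theta=\min\{1/\nu,\nu/(2C_1)\}$. For some $C_2\ge2\nu^2$ we then have, on $E$,
$$Y^\nu\le U:=1-2\nu a\langle F,e\rangle+C_2a^2\|F\|^2-\nu\theta D/2.$$
Moreover, $U\ge\frac12(1-2\nu a\|F\|)^2\ge0$ everywhere. Hence $\mathbb E_k[Y^\nu1_E]\le\mathbb E_kU$.

Let $\delta=\mathrm d(x,X)/d$. Monotonicity, together with (2) at the point $\Pi_X(x)$, gives
$$\langle T(x),e\rangle\ge\langle T(z),e\rangle\ge1-(1+M)\delta.$$
By Assumption 3,
$$\mathbb E_kU\le1-2\nu a+2\nu(1+M)a\delta-\nu\theta A\delta^2/2+O(a^2)\le1-2\nu a+O(a^2).$$
Since $b\le a\le\sqrt b$, this is at most $e^{-2\nu(1-\gamma/4)b}$ for small $b$. Also $(S_k/S_{k+1})^{2\nu}\le e^{2\nu(1-\gamma/2)b}$. It follows that
$$\mathbb E_k[g(u')1_E]\le u^{2\nu}e^{-\nu\gamma b/2}\le(1-\gamma b)g(u),$$
which proves (9). ∎

We decrease $\bar b$, if necessary, so that $(1-h_k)e^{(1+\gamma)h_k}\ge1$ on $\mathcal E_k$.

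**Lemma 2.** *If all $b_k\le\bar b$ and $\sum_{k<N}h_k1_{\mathcal E_k}\le\Lambda$ almost surely, then*
$$\mathbb P(\mathcal E_N)\ge(1-4^{-\nu})e^{-(1+\gamma)\Lambda}.$$

*Proof.* On $\mathcal E_k$ we have $1_{\mathcal E_{k+1}}(1-g(u_{k+1}))\ge1-g(u_k')$. By (8), the sequence
$$Z_k=1_{\mathcal E_k}(1-g(u_k))\exp\Big((1+\gamma)\sum_{j<k}h_j\Big)$$
is a submartingale. It satisfies $Z_0\ge1-4^{-\nu}$ and $Z_N\le e^{(1+\gamma)\Lambda}1_{\mathcal E_N}$. ∎

In the next lemma $\sum b_k^2$ diverges, so the bound on $h_k$ in (8) is not enough. We use instead that the noise law is almost the same along the whole path.

**Lemma 3.** *Let Assumption 4 hold, and let $b_k=t/\sqrt{k+K}$ with $t>0$ fixed. Then*
$$\sum_{k\ge0}h_k1_{\mathcal E_k}\le\frac{\nu}{\nu-1}(1+\gamma)^2t^2\sigma^2+o(1)\qquad(K\to\infty),$$
*where the $o(1)$ term is deterministic and depends only on $t$, $K$ and the constants.*

*Proof.* We have $\sum b_k^3=O(K^{-1/2})$. By (8), the indices $k<k_1:=\lceil K^{3/4}\rceil$ contribute $O(K^{-1/4})$. From (6),
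$$S_k\le2R\exp\big(-2(1-\gamma)t(\sqrt{k+K}-\sqrt K)\big).\tag{10}$$
For $k\ge k_1$ we have $\sqrt{k+K}-\sqrt K\ge k^{1/3}/3$. Hence $\sum_{k\ge k_1}S_k=o(1)$.

Fix a realization of the iterates. Let $W(v)$ be the supremum of $\|w(v,x^k)\|$ over those $k\ge k_1$ for which $\mathcal E_k$ holds. In what follows we integrate over $v$ only. By (7) and Minkowski's inequality,
$$(\mathbb E_vW^2)^{1/2}\le\sigma+LS_{k_1}+2L\sum_{k\ge k_1}S_k=\sigma+o(1).$$
For those $k$, Assumption 4 gives $h_k\le\mathbb E_vg((1+\gamma)b_kW)+Cb_k^3$. Finally, for $c\ge0$,
$$\sum_{k\ge0}g\Big(\frac c{\sqrt{k+K}}\Big)\le\int_0^\infty g\Big(\frac c{\sqrt s}\Big)ds=\frac{\nu}{\nu-1}c^2.$$
Take $c=(1+\gamma)tW(v)$ and integrate over $v$. ∎

### 2.4 Convergence analysis

**Theorem 1.** *Let $p\in(0,1)$, $\sigma>0$ and $\tau^*=(\rho/\sigma)\sqrt{\ln(1/p)}$.*

*a) For $0<\tau<2\tau^*$ there are stepsizes and a constant $C$ such that, under Assumptions 1–4,*
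$$\mathbb P\big(\mathrm d^*(x^k)\le Ce^{-\tau\sqrt k}\ \text{ for all }k\big)\ge p.$$

*b) For $0<\tau<\tau^*$ and every sufficiently large $N$ there are stepsizes, depending on $N$, such that under Assumptions 1–3,*
$$\mathbb P\big(\mathrm d^*(x^N)\le2Re^{-\tau\sqrt N}\big)\ge p.$$

*The stepsizes and constants depend on the problem only through $\rho,\sigma,M,L,R,A$.*

*Proof.* For (a), use Lemma 3 with $t=\tau/(2(1-\gamma))$. Let $K\to\infty$, and then $\gamma\to0$ and $\nu\to\infty$. The bound of Lemma 2 tends to $e^{-\tau^2\sigma^2/4}>p$. So for suitable $\gamma,\nu,K$, all the events $\mathcal E_N$ hold together with probability at least $p$. Conclude with (7) and (10).

For (b), take $b_k=t/\sqrt N$ with $t=\tau/(1-\gamma)$. Then $S_N\le2Re^{-\tau\sqrt N}$ and $\sum_kS_k=O(\sqrt N)$. By (8), Lemma 2 applies with
$$\Lambda=(1+\gamma)^2t^2\sigma^2+O(N^{-1/2}).$$
Since $e^{-\tau^2\sigma^2}>p$, it suffices to take $\gamma$ small, $\nu$ large, and then $N$ large. ∎

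### 2.5 A matching lower bound

Fix the constants $\rho,\sigma,M,L,R,A$. Let $N_{\rm iid}(\varepsilon,p)$ be the least $N$ for which some deterministic stepsizes give $\mathbb P(\mathrm d^*(x^N)\le\varepsilon)\ge p$ on every problem satisfying Assumptions 1–4. Define $N_{\rm gen}(\varepsilon,p)$ in the same way, without Assumption 4.

**Theorem 2.** *If $\sigma,M\ge2\rho$ and $p\in(0,1)$, then as $\varepsilon\to0$,*
$$N_{\rm iid}(\varepsilon,p)\sim\frac{\sigma^2}{4\rho^2}\frac{\ln^2(1/\varepsilon)}{\ln(1/p)},\qquad
N_{\rm gen}(\varepsilon,p)\sim\frac{\sigma^2}{\rho^2}\frac{\ln^2(1/\varepsilon)}{\ln(1/p)}.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, suppose that $\alpha_0,\dots,\alpha_{N-1}$ have the required property. Put
$$\lambda=\ln(1/p),\qquad P_k=\varepsilon+\sum_{j=k}^{N-1}\alpha_j,\qquad c_k=\alpha_k/P_{k+1}.$$
We test the stepsizes on three problems, all with exact projections and a constant mean operator.

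*First problem.* Take $X=\mathbb R_+$, $F\equiv1$ and $x^0=R$. Success requires $P_0\ge R$, so
$$\ln(R/\varepsilon)\le\ln(P_0/P_N)\le\sum_{k<N}c_k.\tag{11}$$

*Second problem.* Take $X=\mathbb R_+^2$, $x^0=0$ and $F=(1,1)\pm\sqrt2\,(1,-1)$, with fair signs. Some coordinate of $x^{k+1}$ is at least $(\sqrt2-1)\alpha_k$. Later steps lower it by at most $(\sqrt2+1)(P_{k+1}-\varepsilon)$. If $c_k\ge6$, failure is therefore certain. Hence all $c_k<6$.

*Third problem.* Take $X=\mathbb R_+$ and $x^0=0$. For $J>1$, let $F=1-J$ with probability $\sigma^2/(\sigma^2+J^2)$, and $F=1+\sigma^2/J$ otherwise. The mean is $1$ and the variance is $\sigma^2$.

For $c>0$, let $J(c)>1$ be the unique solution of
$$c=\frac{1+\sigma^2/J}{J-1}.$$
Put $\psi(c)=\ln(1+\sigma^2/J(c)^2)$ and $\psi(0)=0$. Then $\psi$ is increasing and $\psi(c)\sim\sigma^2c^2$ as $c\to0$.

Let $J=J(c)$, and suppose that the value $1-J$ occurs at a step $k$ with $c_k\ge c$. Then
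$$x^N\ge(J-1)\alpha_k-(1+\sigma^2/J)(P_{k+1}-\varepsilon)>\varepsilon.$$
Each step avoids this value with probability $e^{-\psi(c)}$. Consequently,
$$\#\{k:c_k\ge c\}\;\psi(c)\le\lambda\qquad\forall c>0.\tag{12}$$

Given $\gamma\in(0,1)$, choose $\bar c>0$ such that $\psi(c)\ge(1-\gamma)^2\sigma^2c^2$ and $\sigma^2/J(c)\le\gamma$ on $(0,\bar c]$. By (12), the terms $c_k>\bar c$ contribute at most $6\lambda/\psi(\bar c)$ to (11). Also by (12), the $i$-th largest of the other terms is at most $\sqrt{\lambda/i}\,/((1-\gamma)\sigma)$. Thus
$$\ln(R/\varepsilon)\le\frac{6\lambda}{\psi(\bar c)}+\frac{2\sqrt{\lambda N}}{(1-\gamma)\sigma}.$$
Letting $\varepsilon\to0$ and then $\gamma\to0$ gives the lower bound on $N_{\rm iid}$.

Without Assumption 4, the law may change with $k$. At the steps with $0<c_k\le\bar c$, use independent samples with $J_k=J(c_k/(1+\gamma))$. At all other steps use $F\equiv1$. Now $F\le1+\gamma$ always, and $(J_k-1)\alpha_k\ge(1+\gamma)P_{k+1}$. So any occurrence of a value $1-J_k$ causes failure, and
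$$\sum_{c_k\le\bar c}\psi\big(c_k/(1+\gamma)\big)\le\lambda.$$
By the Cauchy–Schwarz inequality,
$$\sum_{c_k\le\bar c}c_k\le\frac{1+\gamma}{1-\gamma}\,\frac{\sqrt{\lambda N}}{\sigma}.$$
The other terms of (11) are bounded as before, and the lower bound on $N_{\rm gen}$ follows. ∎

## 3 Arbitrary methods and exact solution

### 3.1 Discussion of the assumptions

**Assumption 5.** *$X$ is compact with diameter at most $R$, $T$ is $L$-Lipschitz, and $\mathbb E\|F(v,x)\|^2\le B^2$ on $X$.*

A *method* knows $X$ and the constants, and may be randomized. In each *call* it chooses $x\in\mathbb R^n$ and observes $F(v,x)$ for a fresh independent sample $v$. Only calls are counted, so Algorithm 1 is a method with one call per iteration.

On a compact $X$, Assumptions 1, 2 and 4 give the moment bound with $B^2=2(M^2+\sigma^2+L^2R^2)$. Assumption 5 also covers problems in which $B$ is much smaller than $LR$.

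### 3.2 Preliminary results

Fix a small absolute constant $\eta>0$, and put $\theta=\eta/19$ and $\ell=\lceil B^2/\theta^4\rceil$. For $c\in X$ and $s>0$, the procedure $\mathrm{Probe}(c,s)$ runs
$$x^0=c,\qquad x^{k+1}=\Pi_X(x^k-\alpha F(v^k,x^k)),\qquad\alpha=\frac{\theta s}{B\sqrt\ell},$$
for $\ell$ steps. It stops and *rejects* as soon as $\|x^k-c\|>s$. Otherwise it *accepts* and returns $\bar x=\ell^{-1}\sum_{k<\ell}x^k$.

**Lemma 4.** *Each probe has an associated random variable $\xi\ge0$, with conditional mean at most $\eta$ given the past, such that:*

*i) if the probe accepts, then $\langle T(z),\bar x-z\rangle\le\xi s$ for all $z\in X^*$ with $\|z-c\|\le4s$;*

*ii) if it accepts and $\xi<1$, then $\mathrm d^*(\bar x)\le\xi s$, and hence $\mathrm d^*(c)<2s$;*

*iii) if $\mathrm d^*(c)\le s/4$ and $\xi\le1/2$, then it accepts.*

*Proof.* Let $\tau$ be the number of steps made. Write $F^k=F(v^k,x^k)$ and $w^k=F^k-T(x^k)$. By (5), every $y\in X$ with $\|y-c\|\le4s$ satisfies
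$$\|x^\tau-y\|^2+2\alpha\sum_{k<\tau}\langle T(x^k),x^k-y\rangle\le\|c-y\|^2+Z,\tag{13}$$
where
$$Z=\alpha^2\sum_{k<\tau}\|F^k\|^2+2\alpha\Big|\sum_{k<\tau}\langle w^k,x^k-c\rangle\Big|+8\alpha s\Big\|\sum_{k<\tau}w^k\Big\|.$$
Orthogonality of martingale increments gives $\mathbb EZ\le11\theta s^2$. Set $\xi=8\theta+Z/s^2$.

Suppose that the probe accepts, and let $\Gamma(y)=\ell^{-1}\sum_{k<\ell}\langle T(x^k),x^k-y\rangle$. Since $2\alpha\ell\ge2s/\theta$, (13) gives $\Gamma(y)\le\xi s$ for all $y$ as above. Monotonicity gives $\Gamma(y)\ge\langle T(y),\bar x-y\rangle$ for every $y$. This proves (i).

For (ii), let $z=\Pi_{X^*}(\bar x)$ and suppose $d=\|\bar x-z\|>0$. The function $\Gamma$ is affine, with $\Gamma(\bar x)\ge0$ and $\Gamma(z)\ge d$. At $y=\bar x+\min\{1,s/d\}(z-\bar x)$ we obtain $\min\{d,s\}\le\Gamma(y)\le\xi s$. Hence $d\le\xi s$.

For (iii), put $y=\Pi_{X^*}(c)$ in (13). The sum is nonnegative, so $\|x^\tau-y\|^2\le s^2/16+s^2/2$. Therefore $\|x^\tau-c\|\le s$. ∎

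We call a probe *accurate* if $\xi\le2^{-10}$. This fails with conditional probability at most $2^{10}\eta$. Errors are corrected by backtracking, as in [6].

**Lemma 5.** *A stack starts with a good root, which is never removed. In each of $H$ rounds at most one element is pushed or popped, and each element is labeled good or bad when pushed. Call a round correct if it pushes a good element or pops a bad one. Suppose that each round is incorrect with conditional probability at most $q\le10^{-4}$.*

*Then, with probability at least $1-5\sqrt q$, the final stack has a good top, at least $0.98H$ elements above the root, and at most $0.01H$ bad elements.*

*Proof.* Consider the number of good elements minus the number of bad ones. A correct round raises it by one, and an incorrect round lowers it by at most one. By Markov's inequality, at most $\sqrt qH$ rounds are incorrect, except with probability $\sqrt q$. This gives the last two claims.

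Suppose that the final top is bad. The round that pushed it was incorrect, and the later rounds have zero net effect. So, for some $l\ge1$, at least half of the last $l$ rounds were incorrect. This has probability at most $\sum_{l\ge1}2^lq^{l/2}\le4\sqrt q$. ∎

**Lemma 6.** *Let $y\in X$, $s_0>0$, $s_i=8^{-i}s_0$, and let $G\ge1$ be an integer. There is a search that uses $O(\ln(1+G))$ probes and returns an integer $i\ge0$. If $\mathrm d^*(y)\le s_0/4$, then with probability $1-O(\sqrt\eta)$,*
$$\mathrm d^*(y)\le s_i/4,\qquad\text{and either }\ \mathrm d^*(y)\ge2^{-14}s_i\ \text{ or }\ i\ge G.\tag{14}$$

*Proof.* Let $i^*\ge1$ be the least index with $\mathrm d^*(y)>s_i/4$, capped at $G+4$. To *test* an integer $i\le G+4$, run $\mathrm{Probe}(y,s_i)$. Larger integers are rejected without a probe. For accurate probes, Lemma 4 shows that acceptance implies $i\le i^*$ and rejection implies $i\ge i^*$.

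Keep a stack of integer intervals with root $[0,G+4]$. An interval is good if it contains $i^*$. With $[a,b]$ on top, test $a-1$ and $b+1$. If the answers are not acceptance and rejection respectively, pop the interval, unless it is the root. Otherwise test $e=\lfloor(a+b)/2\rfloor$, and push $[e,b+1]$ on acceptance or $[a-1,e]$ on rejection. A round with accurate probes is correct.

A push changes a length $l$ to at most $(l+3)/2$. Run $2\lceil\log_2(G+5)\rceil$ rounds. By Lemma 5, with the stated probability the final top $[a,b]$ contains $i^*$ and has $b-a\le3$. Return $i=\max\{0,a-1\}$. Then $i^*-4\le i\le i^*-1$, which implies (14). ∎

### 3.3 Statement of the algorithm

The algorithm keeps triples $(x,r,u)$ consisting of a point, a radius, and a guess $u$ for the value of $T$ at a solution. It minimizes a perturbed linear function built from $u$. Either the minimizer is much closer to $X^*$ than $r$, so that many scales can be skipped, or it reveals a direction in which $u$ can be corrected.

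**Algorithm 2.**

*1)* **Initialization:** *Set*
$$\varepsilon'=\max\{\varepsilon,1/(2L)\},\quad D=\log_2(4R/\varepsilon'),\quad G=\lceil D/M^2\rceil,\quad H=\lceil\min\{2D,2^{33}M^2\}\rceil,$$
*and $\gamma=2^{-15}$. Start a stack with root $(x_0,4R,0)$, where $x_0\in X$.*

*2)* **Iterative step,** *repeated $H$ times. Let $(x,r,u)$ be the top.*

- *Run $\mathrm{Probe}(x,r)$. If it rejects, pop the top, unless it is the root, and end the round.*
- *Find $y\in X$ minimizing $\langle u,y\rangle+\gamma\|y-x\|$.*
- *If $\|y-x\|>24r$ (the far case), set $c=x$ and $s=8r$. Otherwise (the near case), run the search of Lemma 6 with $s_0=128r$, and set $c=y$ and $s=s_i$.*
- *Run $\mathrm{Probe}(c,s)$. If it accepts and returns $x'$, push*
$$\Big(x',\ \frac s{256},\ u+\frac\gamma2\,\frac{y-x'}{\max\{s,\|y-x'\|\}}\Big).$$

*3)* **Output:** *Let $\hat x$ be the point on top. If $\varepsilon'=\varepsilon$, return $\hat x$. Otherwise let $\hat T$ be the average of $\lceil100B^2\rceil$ calls at $\hat x$, and return a minimizer of $\langle\hat T,\cdot\rangle$ over $X$.*

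### 3.4 Convergence analysis

**Theorem 3.** *Let Assumptions 1 and 5 hold, with $\rho\le M\le B$, $\varepsilon\ge0$ and $\kappa\ge2$. Algorithm 2 makes $O(\mathcal N)$ calls. With probability at least $0.9$, its output is within distance $\varepsilon$ of $X^*$.*

*Proof.* The number of calls is $O(B^2H\ln(1+G))=O(\mathcal N)$.

Call a triple $(x',r',u')$ good if $\mathrm d^*(x')\le r'/4$ and, when it was pushed in the near case, (14) held in that round. The root is good.

Suppose that the first probe of a round is accurate. If it rejects, Lemma 4(iii) shows that the top is bad, so the round is correct. If it accepts, then $\mathrm d^*(x)<2r$. In the near case this gives $\mathrm d^*(y)<26r\le s_0/4$. Thus $\mathrm d^*(c)\le s/4$ in both cases, unless the search fails. An accurate last probe then pushes a good triple.

So, for small $\eta$, Lemma 5 applies with $q=10^{-4}$. Decreasing $\eta$ further, Markov's inequality shows that the variables $\xi$ of the last probes sum to at most $\gamma H/40$ with probability at least $0.99$. We work on the intersection of these two events, which has probability at least $0.94$.

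Let $(x_t,r_t,u_t)$, $0\le t\le h$, be the final stack. Let $y_t,c_t,s_t,\xi_t$ belong to the round that pushed its $t$-th element. We claim that $r_h\le\varepsilon'$.

Put $z=\Pi_{X^*}(x_h)$. Every push satisfies $r_t\le r_{t-1}/2$ and $\|x_t-x_{t-1}\|\le152r_{t-1}$. Since the top is good,
$$\|z-c_t\|\le s_t+304r_t+r_h/4\le4s_t.$$
Hence Lemma 4(i) applies to every $t$ with this same $z$. Together with (2), it gives
$$\langle T(z),y_t-x_t\rangle\ge\mathrm d^*(y_t)-\xi_ts_t.$$
The minimality of $y_t$ gives
$$\langle u_{t-1},y_t-x_t\rangle\le\gamma\big(\|x_t-x_{t-1}\|-\|y_t-x_{t-1}\|\big).$$
Define
$$\Delta_t=\frac{\langle T(z)-u_{t-1},y_t-x_t\rangle}{\max\{s_t,\|y_t-x_t\|\}}.$$

In the near case $\|y_t-x_t\|\le s_t$, so $\Delta_t\ge\mathrm d^*(y_t)/s_t-\gamma-\xi_t$.

In the far case $\|x_t-x_{t-1}\|\le\frac13\|y_t-x_{t-1}\|$ and $s_t\le\|y_t-x_t\|\le\frac43\|y_t-x_{t-1}\|$. So $\Delta_t\ge\gamma/2-\xi_t$.

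Call a push *long* if its search returned $i\ge G$. We have shown that $\Delta_t\ge-\gamma-\xi_t$ always, and that $\Delta_t\ge\gamma/2-\xi_t$ for good pushes that are not long. On the other hand, the update of $u$ gives
$$\|T(z)-u_t\|^2\le\|T(z)-u_{t-1}\|^2-\gamma\Delta_t+\gamma^2/4.$$
Summing, $\sum_t\Delta_t\le M^2/\gamma+\gamma h/4$.

Suppose that $r_h>\varepsilon'$. Then $h<D$, and there are at most $D/G\le M^2$ long pushes in the stack. Comparing the two bounds on $\sum_t\Delta_t$, we get
$$h\le\frac{4M^2}{\gamma^2}+6(0.01H+M^2)+\frac4\gamma\sum_t\xi_t\le(2^{32}+6)M^2+0.16H.$$
Since $h\ge0.98H$, we obtain both $H<2^{33}M^2$ and $H<2D$. This contradicts the definition of $H$. The claim follows, and so $\mathrm d^*(\hat x)\le\varepsilon'$.

It remains to treat the case $\varepsilon'=1/(2L)>\varepsilon$. By Chebyshev's inequality, $\|\hat T-T(\hat x)\|<1/2$ with probability at least $0.96$. In that event $\|\hat T-T(z)\|<1$. Let $y$ be the output and $y'=\Pi_{X^*}(y)$. Since $\langle T(z),z-y'\rangle\ge\langle T(y'),z-y'\rangle\ge0$, (2) gives
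$$0\ge\langle\hat T,y-y'\rangle\ge\big(1-\|\hat T-T(z)\|\big)\,\mathrm d^*(y).$$
Hence $y\in X^*$. ∎

### 3.5 A matching lower bound

We construct a product of $m$ simplices of decreasing size. In each factor the solution is a vertex described by a *level* and a *key*. The key is revealed only by a call at the right level, and a factor gives no information until the preceding key is known.

**The feasible set.** Fix integers $m,G,K$ and put $\mu=64^{-mG-1}$. Let $\mathcal A=\{1,\dots,G\}\times\{1,\dots,K\}$. For $j=1,\dots,m$, the $j$-th block of variables is $x_j=(t_j,y_j)\in\mathbb R\times\mathbb R^{\mathcal A}$. With $\mathbf 1_a$ denoting the unit vectors of $\mathbb R^{\mathcal A}$, set
$$r_{j,l}=64^{-(j-1)G-l},\qquad X^j=\operatorname{conv}\{r_{j,l}\,(1,\mathbf 1_{(l,k)}):(l,k)\in\mathcal A\},\qquad X=\prod_{j=1}^mX^j.$$
The diameter of $X$ is less than $1$.

Let $d_j=\mathrm d(x_j,X^j)$. Let $\tilde d_j=d_j^2/(2\mu)$ if $d_j\le\mu$, and $\tilde d_j=d_j-\mu/2$ otherwise. This is the Moreau envelope of $d_j$. It is convex, its gradient is bounded by $1$ and $1/\mu$-Lipschitz, and $d_j-\mu/2\le\tilde d_j\le d_j$.

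**The hidden vertex.** The unknown parameters are $a_j=(l_j,k_j)\in\mathcal A$. Write
$$r_j=r_{j,l_j},\qquad x_j^*=r_j(1,\mathbf 1_{a_j}),\qquad e_j(x)=t_j+r_j-2y_{j,a_j}.$$
Let $\lambda_j(x)$ be the barycentric coordinate of $\Pi_{X^j}(x_j)$ at the vertex $x_j^*$. It is $1/r_j$-Lipschitz. We say that $x$ *names* $a_j$ if $\lambda_j(x)>1/2$. A point can name at most one element of $\mathcal A$ in each block. Checking the vertices shows that, for $x_j\in X^j$,
$$e_j(x)\ge\|x_j-x_j^*\|/\sqrt2,\qquad e_j(x)\ge(1-\lambda_j(x))\,r_j.\tag{15}$$

**The operator.** With $e_0=\tilde d_0=0$, define the convex functions
$$\begin{aligned}
g_{j,1}&=3\tilde d_{j-1}+8\tilde d_j-\mu,& g_{j,2}&=3t_j-4r_j+4\tilde d_j-e_{j-1},\\
g_{j,3}&=3r_j-4t_j+4\tilde d_j-e_{j-1},& g_{j,4}&=2e_j-e_{j-1}.
\end{aligned}$$
Their smoothed maximum is
$$\phi_j=\max_\pi\Big\{\sum_{i=1}^4\pi_ig_{j,i}-\frac\mu2\|\pi\|^2\Big\},$$
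where $\pi$ ranges over the unit simplex of $\mathbb R^4$. The function $\phi_j$ is convex, and $\nabla\phi_j=\sum_i\pi_i\nabla g_{j,i}$, where $\pi$ is the projection of $(g_{j,i}/\mu)_i$ onto that simplex. In particular, a piece lying at least $\mu$ below another has weight zero. Put
$$T=2\sum_{j=1}^m\nabla\phi_j,\qquad\zeta_j=\nabla\phi_j-\nabla g_{j,1}.$$

**Lemma 7.**

*i) The point $x^*$ is the only solution of (1), and (2) holds with $\rho=1$.*

*ii) If $j\ge2$ and $\lambda_{j-1}(x)\le3/4$, then $\zeta_j(x)=0$.*

*iii) Fix $x$ and $a_1,\dots,a_{j-1}$. There are at most three exceptional levels such that, for all other values of $l_j$, the vector $\zeta_j(x)$ is independent of $k_j$ and takes one of three values.*

*Proof.* (i) At $x^*$ the four pieces equal $-\mu,-r_j,-r_j,0$. So $\nabla\phi_j(x^*)=2\nabla e_j-\nabla e_{j-1}$. By (15), every $x\in X$ satisfies
$$\langle T(x^*),x-x^*\rangle\ge2\sum_je_j(x)\ge\|x-x^*\|.$$
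Monotonicity then gives uniqueness.

(ii) Let $\bar r=r_{j,1}$, so that $r_{j-1}\ge64\bar r$. By (15) and $\|\nabla e_{j-1}\|\le3$, we have $e_{j-1}\ge16\bar r-3d_{j-1}$. Also $-d_j\le t_j\le\bar r+d_j$, and $y_{j,a_j}\ge-d_j$ gives
$$2e_j\le2t_j+2r_j+4d_j.\tag{16}$$
Hence each of the last three pieces is at most $3d_{j-1}+8d_j-12\bar r\le g_{j,1}-\mu$.

(iii) At most one level satisfies $r_j/8<t_j<8r_j$. Declare it exceptional.

If $t_j\ge8r_j$, then (16) gives $g_{j,2}-g_{j,4}\ge t_j-6r_j-2\mu\ge\mu$. Also $g_{j,2}-g_{j,3}=7(t_j-r_j)\ge\mu$. Therefore $\zeta_j$ equals $0$ or $\nabla(g_{j,2}-g_{j,1})$, unless $|g_{j,2}-g_{j,1}|<\mu$. The latter holds for at most one level, which we also declare exceptional.

If $t_j\le r_j/8$, then $g_{j,3}-g_{j,4}\ge r_j-6t_j-2\mu\ge\mu$ and $g_{j,3}-g_{j,2}\ge\mu$. The same argument applies with $g_{j,3}$ in place of $g_{j,2}$.

Finally, the first three pieces do not depend on $k_j$, and their gradients do not depend on $a_j$. ∎

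**The noise.** Let $v\in\{0,1\}$ have mean $\beta\in(0,1]$. Set
$$\chi_j=\prod_{i\ge j}\big(1-\min\{1,(4\lambda_i-2)^+\}\big),\qquad
F(v,x)=T(x)+2\Big(\frac v\beta-1\Big)\sum_{j=1}^m\chi_j(x)\zeta_j(x).$$

**Lemma 8.** *There is an absolute constant $C_0\ge1$ such that, on $\mathbb R^n$,*
$$\|T\|\le C_0\sqrt m,\qquad\mathbb E\|F\|^2\le C_0^2(m+1/\beta)/2.$$
*Moreover, $T$ is $C_0/\mu$-Lipschitz, and $F$ is $C_0/(\mu\sqrt\beta)$-Lipschitz in mean square.*

*Proof.* Each $\nabla\phi_j$ and each $\zeta_j$ is bounded by an absolute constant, is $O(1/\mu)$-Lipschitz, and involves only blocks $j-1$ and $j$. Separating even and odd $j$ gives the bounds on $T$.

If $\zeta_j(x)\ne0$, Lemma 7(ii) shows that $\chi_i(x)=0$ for all $i<j$. So at each point at most one term $\chi_j\zeta_j$ is nonzero. Each term is $O(1/\mu)$-Lipschitz, because $\sum_i1/r_i\le1/\mu$. Their sum is therefore bounded and $O(1/\mu)$-Lipschitz. Since $\mathbb E(v/\beta-1)^2\le1/\beta$, the bounds on $F$ follow. ∎

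**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $C\rho\le M\le B$, $\varepsilon\ge0$ and $\kappa\ge C$. For every method making $N\le c\,\mathcal N$ calls there is a problem satisfying Assumptions 1 and 5 on which, with probability at least $0.7$, neither the output nor any queried point $x$ satisfies $\mathrm d^*(x)\le\varepsilon$ or (3).*

*The dimension is polynomial in $B/\rho$ and $\ln\kappa$, and $T$ is the gradient of a convex function. If $\kappa\ge(B/\rho)^2$, then $F$ can also be taken $L$-Lipschitz in mean square, as in [8].*

*Proof.* Rescale so that $R=1$. Put $\Lambda=\lfloor\log_{64}(\kappa/C_0)\rfloor-1$ and
$$m=\lfloor\min\{M^2/C_0^2,\Lambda/2\}\rfloor,\quad G=\lfloor\Lambda/m\rfloor,\quad\beta=C_0^2/B^2,\quad K=10(N+1)(m+1).$$
For large $C$ we have $m\ge8$, $G\ge2$, $\beta\le1$ and $\mu\ge C_0/\kappa\ge\varepsilon$. Lemmas 7 and 8 then give Assumptions 1 and 5. Considering the two cases in the definition of $m$ shows that $m\ln G$ is at least a constant multiple of $M^2\ln(1+M^{-2}\ln\kappa)$. So, for small $c$,
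$$10\beta N\ln6\le\tfrac12(m-1)\ln G.\tag{17}$$

Draw $a_1,\dots,a_m$ independently and uniformly. We compare the true run with a simulation in which $a_1,\dots,a_{j-1}$ have been disclosed, starting from $j=1$. If a point $x$ names none of $a_j,\dots,a_m$, then Lemma 7(ii) gives
$$\tfrac12F(v,x)=\sum_i\nabla g_{i,1}+\sum_{i<j}\Big(1+\Big(\frac v\beta-1\Big)\chi_i\Big)\zeta_i+\frac v\beta\,\zeta_j.\tag{18}$$
Here the factors of $\chi_i$ with index at least $j$ equal $1$. Thus only the last term involves an undisclosed parameter.

The simulation always answers by (18), with those factors set to $1$. When $v=1$, it records one of six labels: which of the three values of Lemma 7(iii) occurs, or which exceptional level equals $l_j$. In the exceptional case it discloses $a_j$ and increases $j$ by one. It stops if $j$ reaches $m$. We count the output as an additional queried point.

*The simulation rarely stops.* Fix the keys, the samples $v^k$ and the randomness of the method, and let $h=\sum_kv^k$. The run can be reconstructed from its at most $h$ labels. If it stops, these labels determine $l_1,\dots,l_{m-1}$. Hence it stops with conditional probability at most $6^h/G^{m-1}$. By Markov's inequality, $h\le10\beta N$ with probability at least $0.9$. By (17), the simulation stops with probability at most
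$$0.1+G^{-(m-1)/2}\le0.2.$$

*Undisclosed keys are rarely named.* Before $a_i$ is disclosed, the simulated run does not depend on $k_i$. So a given query names an undisclosed $a_i$ with probability at most $1/K$. For the same reason, $x_m^*$ is the unique minimizer of $\langle\nabla\tilde d_m(x_m),\cdot\rangle$ over $X^m$ with probability at most $1/K$ at each query. Altogether these events have probability at most $(N+1)(m+1)/K=0.1$.

With probability at least $0.7$, the simulation does not stop and none of these events occurs. The true and simulated runs then coincide, and no queried point names $a_{m-1}$ or $a_m$.

Any point within distance $\mu$ of $x^*$ names $a_m$. Hence $\mathrm d^*(x)>\varepsilon$ at all queried points. Moreover, $\zeta_m(x)=0$ at these points, so the last block of $T(x)$ is $16\nabla\tilde d_m(x_m)$. Therefore (3) fails as well. By averaging, some fixed choice of $a_1,\dots,a_m$ has the same property.

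For the last assertion, repeat the construction with $\kappa/B\ge\sqrt\kappa$ in place of $\kappa$. This changes $\mathcal N$ by at most a factor of $2$. By Lemma 8, the mean square Lipschitz constant is then at most $B/\mu\le L$. ∎
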